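\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\def\R{\mathbb{R}}
\def\Rmax{\mathbb{R}_{\max}}
\def\FPNP{\mathrm{FP}^{\mathrm{NP}}}
\def\one{\underline{1}}
\def\zero{\underline{0}}

\title{Local Minima in Max-plus 2-norm Regression:\\ exact complexity, generic matrices and Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hook proved that it is NP-hard to decide whether a given point is a local minimum of a max-plus $2$-norm regression problem. His instances are degenerate, and he left open the possibility of an efficient descent algorithm. We determine the complexity of \emph{finding} a local minimum. In general this problem is $\FPNP$-complete, so it is exactly as hard as global minimization. For generic matrices descent directions can be computed in polynomial time, but finding a local minimum is PLS-complete. Both lower bounds continue to hold, with overwhelming probability, when the target vector is sampled from the max-plus linear model itself with independent Gaussian noise.
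\end{abstract}

\section{Introduction}

The max-plus semiring is the set $\Rmax=\R\cup\{-\infty\}$ with $\max$ as its addition and $+$ as its multiplication. A matrix $A\in\Rmax^{n\times d}$ acts on vectors by $(A\otimes x)_i=\max_j(a_{ij}+x_j)$. Given a target $y\in\R^n$, max-plus $2$-norm regression \cite{hook17,hook19} seeks to minimize the residual
\[
R(x)=\tfrac12\|A\otimes x-y\|_2^2,\qquad x\in\R^d .
\]
Throughout, every row and every column of $A$ has a finite entry. Column $j$ is \emph{active} in row $i$ if it belongs to
\[
P_i(x)=\{j : a_{ij}+x_j=(A\otimes x)_i\},
\]
and $x$ is \emph{proper} if every column is active in some row. The residual is neither smooth nor convex, so it is natural to settle for a local solution.

\begin{problem}\label{local}
Given rational $A$ and $y$, find a proper local minimum of $R$.
\end{problem}

Properness excludes a triviality. If $A$ is finite, then fitting one column and making all the other variables very negative always gives a local minimum. Proper local minima correspond exactly to the local minima of the distance from $y$ on the column space of $A$; see Section~\ref{surface}. Call a row with just one finite entry \emph{private} to the column of that entry. If every column has a private row, then all points are proper and Problem~\ref{local} asks for any local minimum at all.

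A \emph{cycle} of $A$ consists of $k\ge2$ distinct row indices $i_1,\dots,i_k$ and distinct column indices $j_1,\dots,j_k$, with $j_{k+1}=j_1$, such that all the entries in
\[
\sum_{t=1}^k\big(a_{i_tj_t}-a_{i_tj_{t+1}}\big)
\]
are finite. This sum is the \emph{value} of the cycle. We call $A$ \emph{generic} if, after keeping one copy of each repeated row, no cycle has value zero. This is tropical general position \cite{ds} for the distinct rows. Repeated rows represent replicated observations.

\subsection{Earlier work}

Hook \cite[Theorem 2.12 and Corollary 2.13]{hook19} proved that deciding whether a given point has a descent direction for $R$ is NP-hard. His matrices have entries in $\{0,-\infty\}$, and his targets are designed for the reduction. In the closing discussion he points out that the theorem concerns one point of a degenerate problem, so that an efficient descent algorithm might still exist. Plain NP-hardness of Problem~\ref{local} can be extracted from his instances by a scaling argument, but that argument depends on the same degeneracy. More recently, Kordonis and Maragos \cite{km} proved NP-hardness of global minimization for a more general tropical inversion problem.

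Outside max-plus algebra, testing local minimality is hard for quadratic programs \cite{mk} and for piecewise affine functions \cite{ts}; see \cite{ye} for the parameterized complexity of such tests. Ahmadi and Zhang \cite{az} proved that finding a local minimum of a quadratic over a polytope is NP-hard, and approximate second-order stationarity is known to be PLS-hard \cite{kpp}. On the positive side, Griewank and Walther \cite{gw} give a polynomial test of local optimality for piecewise linear functions under a linear independence condition. Nishida \cite{nishida} gives a pseudo-polynomial descent method for a different tropical optimization problem in the non-degenerate case. The upper bounds in Section~\ref{descent} are in the spirit of these last two papers.

\subsection{This paper's contribution}

A search problem is $\FPNP$-complete if it can be solved in polynomial time with an NP oracle, and every function computable in this way can be recovered in polynomial time from any solution of a single instance, itself constructed in polynomial time. PLS is the class of polynomial local search problems \cite{jpy}.

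\begin{theorem}\label{main}
\begin{enumerate}
\item Problem~\ref{local} is $\FPNP$-complete and strongly NP-hard.
\item For generic $A$, Problem~\ref{local} is PLS-complete. In this case descent directions can be found or excluded in polynomial time, and instances with integer data can be solved in pseudo-polynomial time.
\item Given an instance $I$ of a problem in $\FPNP$ or in PLS, and $\kappa\in\mathbb N$ in unary, one can construct in deterministic polynomial time a matrix $A$ with the following property. If
\[
y=A\otimes\zero+\zeta,
\]
where $\zeta$ has independent standard Gaussian entries, then with probability at least $1-2^{-\kappa}$ every proper local minimum of $R$ yields a solution of $I$ in polynomial time. In the PLS case $A$ is generic.
\end{enumerate}
The lower bounds hold for matrices with a private row for every column and at most two finite entries per row (three in part 3). They also hold for matrices all of whose entries are finite.
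\end{theorem}

By part 1, a global minimum of any instance can be read off from an arbitrary local minimum of one larger instance. By part 2, genericity removes the obstacle found in \cite{hook19}, yet no algorithm reaches a local minimum in polynomial time unless all of PLS can be solved in polynomial time. By part 3, the difficulty remains when the target follows the statistical model that motivates the $2$-norm. Thus the hardness depends on neither a special point, nor a degenerate matrix, nor a designed target.

Several ingredients are borrowed. We use the consistency graph of Feige et al.\ \cite{fglss}. Evaluating a circuit with geometrically decreasing priorities is standard in PLS reductions \cite{jpy,sy}. Capping a homogeneous function, so that a local minimum is either the origin or a witness, is the idea of \cite{az}, and \cite{hook19} charges a fixed price for leaving the origin. The new points are a reduction in which all slopes are polynomially bounded integers and all breakpoints may be perturbed, and a gadget that turns unbiased noise into a force of known sign.

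Sections~\ref{surface} and~\ref{hinge} pass from the residual to piecewise linear functions. Section~\ref{hard} contains the reductions, Section~\ref{finite} treats finite matrices, and Section~\ref{descent} proves the upper bounds. Section~\ref{noise} deals with Gaussian noise and system identification.

\section{Max-plus regression}

\subsection{Residual surface}\label{surface}

Write $f'(x;h)$ for a one-sided directional derivative and $r=A\otimes x-y$ for the vector of row residuals. For small $h$ we have $(A\otimes(x+h))_i=(A\otimes x)_i+\max_{j\in P_i(x)}h_j$. Therefore
\begin{equation}\label{deriv}
R'(x;h)=\sum_{i}r_i\max_{j\in P_i(x)}h_j,\qquad R(x+h)\ge R(x)+R'(x;h)\quad\text{for small }h.
\end{equation}
The following is a form of \cite[Lemma 2.11]{hook19}.

\begin{lemma}\label{binary}
A point $x$ is a local minimum of $R$ if and only if $R'(x;h)\ge0$ for all $h\in\{0,1\}^d\cup\{-\one\}$.
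\end{lemma}
\begin{proof}
By \eqref{deriv}, $x$ is a local minimum if and only if $R'(x;h)\geq0$ for all $h$. Every $h$ is a multiple of $\one$ plus a nonnegative combination of indicator vectors of nested sets. Each map $h\mapsto\max_{j\in P_i(x)}h_j$ is additive on this decomposition.
\end{proof}

For $z=A\otimes x$ define
\begin{equation}\label{sat}
\bar x_j=\min\{z_i-a_{ij} : a_{ij}>-\infty\}.
\end{equation}
Then $\bar x\ge x$, $A\otimes\bar x=z$ and $\bar x$ is proper. Moreover $\bar x_j=x_j$ whenever column $j$ is active somewhere at $x$. Since $\bar x$ is a continuous function of $z$, a proper point $x$ is a local minimum of $R$ exactly when $A\otimes x$ is locally nearest to $y$ in the column space.

Generic matrices will be produced as follows.

\begin{lemma}\label{perturb}
Let $A$ be rational, and let $\Omega$ be a set of finite entries such that every cycle avoiding $\Omega$ has nonzero value. Let $D$ be any common denominator of the finite entries. If $2^{-t}/D$ is added to the $t$th entry of $\Omega$, for $t=1,\dots,|\Omega|$, then every cycle has nonzero value.
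\end{lemma}
\begin{proof}
For a cycle that meets $\Omega$, the new value multiplied by $D$ is an integer plus a nonempty sum of terms $\pm2^{-t}$ with distinct $t\ge1$. Such a sum is not an integer.
\end{proof}

\subsection{Reduction to hinge functions}\label{hinge}

Write $t_+=\max\{t,0\}$. A \emph{hinge function} of $u\in\R^k$ has the form
\[
F(u)=\sum_{j=1}^k\lambda_ju_j+\sum_e w_e\,\big(u_{j(e)}-u_{l(e)}-c_e\big)_+ .
\]
Here the coefficients $\lambda_j,w_e$ are integers, the \emph{thresholds} $c_e$ are rational, $j(e)\ne l(e)$ lie in $\{0,\dots,k\}$, and $u_0=0$. We call $u$ \emph{stable} if $F'(u;h)\ge0$ for all $h\in\{-1,0,1\}^k$.

Substitute $u_j=x_j-x_0$ and use $(x_j-x_l-c)_+=\max\{x_j-c,x_l\}-x_l$. This gives
\begin{equation}\label{rep}
F(x_1-x_0,\dots,x_k-x_0)=\langle w,B\otimes x\rangle
\end{equation}
for an integer vector $w$ and the following matrix $B$. Each hinge has a row, with finite entries $-c_e$ in column $j(e)$ and $0$ in column $l(e)$. Each column has a private row with entry $0$, whose weight collects the linear terms. Multiplying $B$ by $\theta>0$ replaces $F(u)$ by $\theta F(u/\theta)$, which merely rescales the stable points.

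The next lemma shows that regression can simulate a hinge function even if the target is known only approximately.

\begin{lemma}\label{transfer}
Let $B\in\Rmax^{n\times d}$ and $w\in\mathbb Z^n$ be such that $\Phi(x)=\langle w,B\otimes x\rangle$ is bounded below. Let $\omega\ge\max\{1,\|w\|_\infty\}$ and put
\[
\epsilon=\frac1{10n},\qquad\alpha=\frac{\epsilon^2}{2\omega}.
\]
Suppose that the finite entries of $B$ have modulus at most $\alpha$, and that $\|y-(\tau\one-w)\|_\infty\le\epsilon$ for some $\tau\in\R$. Then every local minimum $x$ of the residual of $(B,y)$ satisfies $\Phi'(x;h)\ge0$ for all $h\in\{-1,0,1\}^d$.
\end{lemma}
\begin{proof}
Put $x'=x-\tau\one$ and $\xi_i=\min_{j\in P_i(x)}x'_j$. Then
\[
r_i=\xi_i+w_i+e_i,\qquad |e_i|\le\alpha+\epsilon\le2\epsilon .
\]
Let $\mu_i=\max\{x'_j:b_{ij}>-\infty\}$, so that $|\xi_i-\mu_i|\le2\alpha$. Since $\Phi$ is bounded below, $\langle w,\mu\rangle=\lim_{t\to\infty}\Phi(tx')/t\ge0$. Hence $\langle w,\xi\rangle\ge-2\alpha\omega n=-n\epsilon^2$. Local minimality in the direction $-x'$ gives
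\[
0\ge\langle r,\xi\rangle\ge\|\xi\|_2^2-n\epsilon^2-2\epsilon\sqrt n\,\|\xi\|_2 .
\]
Thus $\|\xi\|_2\le3\epsilon\sqrt n$, and so $\|r-w\|_1\le5\epsilon n=1/2$. For $h\in\{-1,0,1\}^d$ it follows that
\[
\Phi'(x;h)=\sum_iw_i\max_{j\in P_i(x)}h_j\ge R'(x;h)-\tfrac12\ge-\tfrac12 .
\]
The left side is an integer, so it is nonnegative.
\end{proof}

\subsection{Hardness of finding local minima}\label{hard}

Let $C:\{0,1\}^\ell\to\{0,1\}^m$ be a Boolean circuit with fan-in at most two. We read vectors in $\{0,1\}^m$ as binary numbers, with the first bit most significant.

\begin{problem}\label{maxout}
Given $C$, compute $\max_sC(s)$.
\end{problem}

\begin{problem}\label{flip}
Given $C$, find $s$ such that $C(s')\le C(s)$ for every $s'$ that differs from $s$ in one bit.
\end{problem}

Problem~\ref{maxout} includes computing the lexicographically largest satisfying assignment of a formula, so it is $\FPNP$-complete \cite{krentel}. For $m=1$ it is circuit satisfiability. Problem~\ref{flip} is the PLS-complete problem FLIP \cite{jpy}.

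We build a \emph{plain} hinge function for the first problem and a \emph{guided} one for the second. Each has one register for every output bit. A register can rise from the origin only while it holds a certificate for its bit. Later registers work on smaller length scales, which lets them read earlier ones without trapping them. In the plain function a register rises whenever a certificate exists, but this depends on exact ties. In the guided function a circuit on still smaller scales proposes a certificate, and exact ties are not needed.

\subsubsection{Certificates and the guide circuit}

Define a graph $G=(V,E)$ as follows. Each input wire of $C$ contributes a group of two vertices, one for each value. Each gate contributes a group with one vertex for each row of its truth table, regarded as an assignment to the wires at that gate. Two vertices are adjacent when they give different values to some wire.

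Let $q$ be the number of groups. Each group is a clique, so independent sets have size at most $q$. Those of size $q$ are exactly the sets $T(s)$ that describe the evaluation of $C$ on an input $s$. Let $Z_i$ be the set of vertices that give the value $0$ to the $i$th output. Then $C_i(s)=1$ if and only if $T(s)\cap Z_i=\emptyset$.

For $\beta\in\{0,1\}^m$, a \emph{certificate for $(j,\beta)$} is a set $T(s)$ such that $C_j(s)=1$, and $C_i(s)=1$ for all $i<j$ with $\beta_i=1$.

From any list of sets $T_j\subseteq V\setminus Z_j$, $j=1,\dots,m$, define two inputs $s$ and $s^+$. If all the sets are empty, let $s=0$. Otherwise let $s_i=1$ exactly when the last nonempty set contains the vertex of value $1$ in the group of the $i$th input. Let $s^+$ be the first one-bit neighbor of $s$ with the largest value of $C$.

The \emph{guide circuit} $\Gamma$ takes the indicator vectors of $T_1,\dots,T_m$ as its input. It has a separate output gate for each pair $(j,a)$ with $a\in V\setminus Z_j$, and this gate has value $1$ exactly when $a\notin T(s^+)$. We build $\Gamma$ from NOR gates, in polynomial time.

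\subsubsection{The two hinge functions}

For $j=1,\dots,m$, \emph{register} $j$ consists of a variable $z_j$, its \emph{lid}, and variables $u_{ja}$ for $a\in V\setminus Z_j$, its \emph{cells}. The guided function also has a variable for each gate of $\Gamma$, and the cells serve as the inputs of $\Gamma$. The variables form \emph{blocks} $1,\dots,N$. The first $m$ blocks are the registers. In the guided case they are followed by the single gates, in topological order.

A \emph{link} is an ordered pair (source, target) of one of two kinds:
\begin{itemize}
\item $(z_i,u_{ja})$, where $i<j$ and $a\in Z_i\setminus Z_j$;
\item in the guided case, $(u,v)$, where the cell or gate $u$ is an input of the gate $v$.
\end{itemize}
The target always lies in a later block than the source. Put $W=8|V|$ and $K=8W$. Give each link $K$ \emph{steps}, and number all the steps $1,\dots,J$. The length scale of block $t$ is
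\[
L_t=100\,(4J+4)^{N+1-t},
\]
and we also put $L_{N+1}=100$. The function $F$ is the sum of the following terms.
\begin{enumerate}
\item For each register, with $a,b$ ranging over its cells,
\[
(4q-2)z_j-4\sum_au_{ja}+8\sum_a(u_{ja}-z_j)_++8\sum_{ab\in E}\min\{u_{ja},u_{jb}\}.
\]
We call the last two kinds of term \emph{lid terms} and \emph{conflict terms}.
\item For step number $k$, with source $u$ in block $t$ and target $v$,
\[
(u-4kL_{t+1})_+-(u-v-4kL_{t+1})_+ .
\]
\item In the guided case only, $-4Wv$ for each gate $v$. Also, for each cell $u$ with its output gate $v$, the \emph{lift} $W(10-u)_+$ and the \emph{guide term} $2W\min\{u,v-10\}$.
\item For each variable $u$ in block $t$, the \emph{floor} $H(-u)_+$ and the \emph{ceiling} $H(u-L_t)_+$.
\end{enumerate}
Minima are expanded by $\min\{u,u'\}=u-(u-u')_+$. The constant $H$ is one plus the sum of the moduli of all coefficients in items 1--3. Thus $F$ is a hinge function with polynomially many terms, polynomially bounded coefficients, and integer thresholds of polynomial bit length.

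Put $\delta=0$ in the plain case and $\delta=1$ in the guided case. \emph{From now on every threshold may be changed by an arbitrary amount of modulus at most $\delta$.} A minimum then becomes $\min\{u,u'+c\}$ with $|c|\le\delta$, which is still concave and nondecreasing. By the choice of $H$, the function $F$ is bounded below.

\subsubsection{Stable points}

Fix a stable point of $F$. For a set $S$ of variables, let $D^-(S)$ and $D^+(S)$ be the left and right slopes of $F$ when the variables of $S$ are moved together. Stability gives
\begin{equation}\label{stable}
D^-(S)\le0\le D^+(S).
\end{equation}
Call a variable in block $t$ \emph{low} if it is at most $21\delta$, and \emph{high} if it is at least $L_t-5\delta$.

\begin{lemma}\label{steps}
\begin{enumerate}
\item Every variable in block $t$ lies in $[-\delta,L_t+\delta]$.
\item Near the stable point, a step with low source is zero, and a step with high source equals its target plus a constant.
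\item Suppose that the variables of $S$ lie in one block and differ by at most $4$. Then the steps with source in $S$ contribute a total of modulus at most $1$ to each of $D^\pm(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Outside the stated interval, the floor or ceiling outweighs all other terms and \eqref{stable} fails. This proves part 1.

Consider step $k$, with source $u$ in block $t$. Its target $v$ lies in $[-1,L_{t+1}+1]$. Define its window to be
\[
[\,4kL_{t+1}-2,\ (4k+1)L_{t+1}+2\,].
\]
If $u$ is below the window, both hinges have negative argument. If $u$ is above it, both have positive argument, and the step is locally $v$ plus a constant. In both cases its slope in $u$ is zero. Inside the window its one-sided slopes in $u$ have modulus at most $1$. The windows of block $t$ lie in $[398,L_t-298]$ and are at least $296$ apart. Parts 2 and 3 follow.
\end{proof}

\begin{lemma}\label{registers}
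There is $\beta\in\{0,1\}^m$ with the following properties. If $\beta_j=0$, all variables of register $j$ are low. If $\beta_j=1$, its lid is high, its high cells form a certificate for $(j,\beta)$, and its other cells are low.
\end{lemma}
\begin{proof}
We use induction on $j$ and drop the index $j$ from $z_j$, $u_{ja}$ and $L_j$. Let $\nu_a$ be the number of $i<j$ with $\beta_i=1$ and $a\in Z_i$. By induction and Lemma~\ref{steps}, the steps with target $u_a$ sum locally to $K\nu_au_a$ plus a constant.

We first show that for every cell
\begin{equation}\label{dich}
u_a\le11\delta\qquad\text{or}\qquad|u_a-z|\le2\delta .
\end{equation}
Let $u_a>11\delta$, so that its floor and lift vanish locally. If $u_a>z+\delta$, then $D^-(\{u_a\})\ge-4+8-1>0$, which is impossible. Suppose that $u_a<z-2\delta$. Then $u_a<L-\delta$, so its lid term and ceiling also vanish locally. Apart from the steps with source $u_a$, the function is now locally concave in $u_a$, with one-sided slopes congruent to $4$ modulo $8$. Either its right slope is at most $-4$, or both of its slopes are at least $4$. The omitted steps change the slopes by at most $1$, so \eqref{stable} fails. This proves \eqref{dich}.

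If $z\le19\delta$, then all variables of the register are low, and we set $\beta_j=0$. Otherwise set $\beta_j=1$, let $T=\{a:u_a>11\delta\}$, and let $S$ consist of $z$ and the cells in $T$. By \eqref{dich}, every variable of $S$ exceeds $17\delta$, while the remaining cells are at most $11\delta$. Hence moving $S$ slightly changes no lid term, floor or lift. It changes a conflict term only if both ends of the edge are in $T$. Writing $e(T)$ for the number of edges inside $T$, we obtain
\[
D^\pm(S)=g+\gamma^\pm+\sigma^\pm+\chi^\pm,\qquad g=4q-2-4|T|+8e(T)+K\sum_{a\in T}\nu_a .
\]
The guide terms contribute $\gamma^\pm$. These are multiples of $2W$, and $\gamma^-\ge\gamma^+\ge0$ by concavity and monotonicity. The steps with source in $S$ contribute $\sigma^\pm$, with $|\sigma^\pm|\le1$. The ceilings contribute $\chi^\pm\ge0$.

Suppose that $z<L-3\delta$. Then $\chi^\pm=0$ by \eqref{dich}. Since $g+\gamma^+\equiv2\pmod4$, the inequality $D^+(S)\ge0$ forces $g+\gamma^+\ge2$. But then $D^-(S)\ge1$, a contradiction. So $z\ge L-3\delta$, and all variables of $S$ are high.

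Finally, $D^-(S)\le0$ gives $g\le1$. Deleting one end of each edge inside $T$ leaves an independent set, so $|T|-e(T)\le q$. Therefore
\[
1\ge g\ge-2+4e(T)+K\sum_{a\in T}\nu_a .
\]
Thus $e(T)=0$ and $\nu_a=0$ for all $a\in T$. Now $g=4(q-|T|)-2\le1$ gives $|T|=q$, so $T$ is a certificate for $(j,\beta)$.
\end{proof}

Let $T_j$ be the set of high cells of register $j$, and let $s$ and $s^+$ be the inputs defined by $T_1,\dots,T_m$.

\begin{lemma}\label{gates}
In the guided case, evaluate $\Gamma$ on $T_1,\dots,T_m$. The variable of a gate with value $1$ is high, and the variable of a gate with value $0$ is at most $1$.
\end{lemma}
\begin{proof}
Every cell is low or high, and we proceed in topological order. For a gate $v$, the guide term, if there is one, has slopes in $[0,2W]$. The steps with source $v$ have total slopes in $[-1,1]$. Each high input contributes $8W$, and each low input contributes $0$.

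Leave out the floor and ceiling of $v$. If all inputs are low, the slopes are at most $-4W+2W+1<0$. By \eqref{stable}, $v$ must then have reached the threshold of its ceiling, so it is high. If some input is high, the slopes are at least $-4W+8W-1>0$. Then $v$ is at most the threshold of its floor, so $v\le1$.
\end{proof}

\begin{lemma}\label{empty}
Let $\beta_j=0$. In the plain case there is no certificate for $(j,\beta)$. In the guided case $T(s^+)$ is not a certificate for $(j,\beta)$.
\end{lemma}
\begin{proof}
Suppose that $T$ is a certificate, with $T=T(s^+)$ in the guided case. We again drop the index $j$, and let $S$ consist of $z$ and the cells in $T$. All variables of the register are low, so their ceilings and the steps of which they are sources vanish locally. The steps with target in $S$ also vanish locally, because $T$ is a certificate.

In the plain case all variables of the register equal $0$. Since $T$ is independent, raising $S$ changes only the linear terms. So $D^+(S)=4q-2-4q=-2$, contradicting \eqref{stable}.

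Now take the guided case. For a cell $a\notin T$, the output gate is high, so the guide term has slope $2W$ in $u_a$. If $u_a>1$, then $D^-(\{u_a\})\ge-4-W+2W>0$. Hence $u_a\le1$.

For $a\in T$, the output gate is at most $1$ and $u_a\ge-1$, so the guide term is locally independent of $u_a$. If $u_a<9$, then the lift gives
\[
D^+(\{u_a\})\le-4+8+8(|V|-1)-W<0.
\]
Hence $u_a\ge9$.

Every cell in $T$ therefore exceeds each of its neighbors by at least $8$. Raising $S$ slightly changes no conflict term or guide term, and increases no lid term, lift or floor. Thus $D^+(S)\le-2$, again a contradiction.
\end{proof}

\begin{theorem}\label{reduction}
At every stable point of the plain function, $\beta=\max_{s'}C(s')$. At every stable point of the guided function, with its thresholds changed by at most $1$, the input $s$ solves Problem~\ref{flip}.
\end{theorem}
\begin{proof}
We have $C(s)\ge\beta$. This is clear if $\beta=0$. Otherwise $T(s)$ is a certificate for $(j,\beta)$, where $j$ is the last index with $\beta_j=1$, and so $C_i(s)\ge\beta_i$ for every $i$.

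Suppose that $C(s')>\beta$, and let $j$ be the first position at which they differ. Then $\beta_j=0$ and $T(s')$ is a certificate for $(j,\beta)$. By Lemma~\ref{empty}, in the plain case there is no such $s'$. In the guided case $s^+$ is not such an input, so $C(s^+)\le\beta\le C(s)$.
\end{proof}

\begin{corollary}\label{lower}
Problem~\ref{local} is $\FPNP$-hard and strongly NP-hard, and it is PLS-hard for generic matrices without repeated rows. This holds for matrices with at most two finite entries per row and a private row for every column.
\end{corollary}
\begin{proof}
Let $(B,w)$ represent the plain or guided function as in \eqref{rep}. In the guided case, apply Lemma~\ref{perturb} with $D=1$ to the entries $-c_e$. These meet every cycle, so the matrix becomes generic and has no repeated rows, while each threshold moves by less than $1$.

Let $A=\theta B$, with $\theta>0$ of polynomial bit length and small enough for Lemma~\ref{transfer}. Take any $y$ with $\|y+w\|_\infty\le1/(10n)$. For every local minimum $x$, the point $u_j=(x_j-x_0)/\theta$ is stable, and Theorem~\ref{reduction} applies.

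In the plain case with $m=1$ there are no steps, and $L_1=400$. We may then take $y=-w$ and let $1/\theta$ be a polynomially bounded integer. Dividing $A$ and $y$ by $\theta$ gives polynomially bounded integer data, which proves strong NP-hardness.
\end{proof}

The plain case with $m=1$ also recovers Hook's theorem, with only two finite entries per row. The function $F$ is piecewise linear and bounded below, so it attains its minimum, necessarily at a stable point. If $C$ is unsatisfiable, the origin is the only possible stable point. If $C$ is satisfiable, the origin is not stable. For the instance $(B,\,B\otimes\zero-w)$, the residual has the same directional derivatives at $\zero$ as \eqref{rep}. So $\zero$ has a descent direction if and only if $C$ is satisfiable.

\subsection{Finite matrices}\label{finite}

\begin{lemma}\label{fill}
Let $U\ge1$ bound the moduli of the finite entries of $A\in\Rmax^{n\times d}$ and of $y$. Form $\hat A$ by replacing each entry $-\infty$ with a real number that is at most $-6nU$. Then every proper local minimum for $(\hat A,y)$ is a local minimum for $(A,y)$.
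\end{lemma}
\begin{proof}
Let $x$ be a proper local minimum for $(\hat A,y)$. If $x_j<-2U$, then every row in which $j$ is active has negative residual. There is such a row, so raising $x_j$ decreases $R$. Hence $x_j\ge-2U$ for all $j$. It follows that $(A\otimes x)_i\ge-3U$ and $r_i\ge-4U$ for all $i$.

The directions $\pm\one$ show that $\sum_ir_i=0$, so $r_i\le4(n-1)U$. Every column of $A$ has a finite entry, and therefore $x_j\le4nU-2U$. Each new entry now satisfies $\hat a_{ij}+x_j\le-4U<(A\otimes x)_i$. So the two residual functions agree near $x$.
\end{proof}

Choose the new entries to be $-7nU$ and, in the generic case, perturb them by Lemma~\ref{perturb}. Then the three lower bounds of Corollary~\ref{lower} hold for finite matrices.

\subsection{Descent method}\label{descent}

For a map $\pi:\{1,\dots,n\}\to\{1,\dots,d\}$, consider the polyhedron
\[
X_\pi=\{x\in\R^d:\pi(i)\in P_i(x)\text{ for all }i\}.
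\]
On $X_\pi$ the residual is a nonnegative convex quadratic. If $X_\pi\ne\emptyset$, then its minimum $R_\pi$ and a minimizer can be computed exactly in polynomial time \cite{ktk}. Start from any $\pi$ with $\zero\in X_\pi$ and repeat the following round.
\begin{enumerate}
\item Compute a minimizer $x$ of $R$ on $X_\pi$, and replace it by the point $\bar x$ of \eqref{sat}.
\item Look for $h\in\{0,1\}^d\cup\{-\one\}$ with $R'(x;h)<0$. If there is none, return $x$.
\item For each $i$, let the new $\pi(i)$ be an index $j\in P_i(x)$ with largest $h_j$.
\end{enumerate}
After step 1 the point is proper and is still a minimizer on $X_\pi$. After step 3 the new polyhedron contains $x+th$ for small $t\ge0$, so $R_\pi$ strictly decreases. By Lemma~\ref{binary}, the method ends at a proper local minimum.

\begin{lemma}\label{tree}
If $A$ is generic, step 2 can be performed in polynomial time at any rational point $x$.
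\end{lemma}
\begin{proof}
The direction $-\one$ is checked directly. Merge equal rows, adding their residuals. Join row $i$ to the columns in $P_i(x)$. This bipartite graph is a forest, since along a cycle the differences $a_{i_tj_t}-a_{i_tj_{t+1}}=x_{j_{t+1}}-x_{j_t}$ would sum to zero.

Root each tree at a column. For a column $j$, let $f_j(b)$ be the least contribution to \eqref{deriv} of the rows below $j$, over $h\in\{0,1\}^d$ with $h_j=b$. For a row $i$, let $\phi_i(b)$ be the least contribution of $i$ and the rows below it when its parent has value $b$. Then $f_j(b)$ is the sum of $\phi_i(b)$ over the children of $j$, and
\begin{align*}
\phi_i(1)&=r_i+\sum_k\min\{f_k(0),f_k(1)\},\\
\phi_i(0)&=\min\Big\{\sum_kf_k(0),\ \phi_i(1)+\min_k\big(f_k(1)-f_k(0)\big)_+\Big\}.
\end{align*}
Here $k$ ranges over the children of $i$, and an empty minimum is $+\infty$. These recursions give the minimum of $R'(x;h)$ over $\{0,1\}^d$, together with a minimizer.
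\end{proof}

\begin{theorem}\label{upper}
Problem~\ref{local} can be solved in polynomial time with an NP oracle. For generic $A$ it lies in PLS. If the finite entries of $A$ and $y$ are integers of modulus at most $U$, the method above takes at most $4n^5U^2+1$ rounds.
\end{theorem}
\begin{proof}
The numbers $R_\pi$ have polynomial bit length. Let $\Delta$, also of polynomial bit length, bound their denominators. The integer costs $\lfloor\Delta^2R_\pi\rfloor$ are then ordered exactly as the $R_\pi$ are. With an NP oracle, binary search finds a $\pi$ of least cost, and step 1 turns it into a proper global minimum.

For PLS, take the maps $\pi$ with $X_\pi\ne\emptyset$ as feasible solutions, with these costs, and let one round define the neighbor. For generic $A$ a round takes polynomial time, by Lemma~\ref{tree}. Genericity is a promise here: if the graph in that lemma has a cycle, the search stops and reports it.

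Now let the data be integers, and let $x$ minimize $R$ on $X_\pi$. Consider a connected component of the graph joining each row to its active columns. Its columns can be moved together slightly in either direction within $X_\pi$, so its row residuals sum to zero. These residuals differ by integers, so each is a fraction with denominator at most $n$.

Let $r\ne r'$ be the residual vectors in consecutive rounds. Both come from points of the later polyhedron, so $r'$ is the point of least norm in a convex set containing $r$. Thus
\[
\|r\|_2^2-\|r'\|_2^2\ge\|r-r'\|_2^2\ge n^{-4}.
\]
In the first round $\|r\|_2^2\le2R(\zero)\le4nU^2$, which gives the bound.
\end{proof}

This completes parts 1 and 2 of Theorem~\ref{main}.

\section{Gaussian noise and system identification}\label{noise}

The residual is, up to a constant, the negative log likelihood of the model $y=A\otimes x^\ast+\zeta$ with standard Gaussian $\zeta$. We now let this model generate the target, with $x^\ast=\zero$, so that the reduction controls only $A$.

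The plan is to store the desired target as an extra column of $A$, where the model will reproduce it. Auxiliary rows then use the noise to push the variable of that column down, until it takes no part in fitting the main rows.

\begin{theorem}\label{gauss}
Let $F$ be a hinge function that is bounded below, let $(B,w)$ be as in \eqref{rep}, and let $\kappa\in\mathbb N$. In time polynomial in $\kappa$, $\|w\|_\infty$ and the bit length of $B$, one can construct a matrix $A$ and a linear map $\Lambda$ with the following properties.
\begin{enumerate}
\item $A$ has at most three finite entries per row and a private row for every column. If no cycle of $B$ has value zero, then $A$ is generic.
\item If $y=A\otimes\zero+\zeta$ with $\zeta$ standard Gaussian, then with probability at least $1-2^{-\kappa}$ the map $\Lambda$ sends every local minimum of $R$ to a stable point of $F$.
\end{enumerate}
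\end{theorem}
\begin{proof}
\emph{Construction.} Put $\tau=\max\{1,\|w\|_\infty\}$. Give each column of $B$ a second private row, its \emph{anchor}, with entry $0$ and weight $\tau$. Subtract $\tau$ from the weight of its first private row. This preserves \eqref{rep}. We keep the notation $(B,w)$ and let $n_0$ be the new number of rows.

Let $\epsilon$ and $\alpha$ be as in Lemma~\ref{transfer}, for $n_0$ rows and $\omega=2\tau$. Replace $B$ by $\theta B$, where $\theta>0$ makes its finite entries at most $\alpha$ in modulus. Put
\[
\rho=\frac1{1000},\qquad\eta=\frac{\rho}{12\tau},\qquad t_i=\eta(\tau-w_i)\in[0,\rho/4].
\]
Note that $t_i=0$ for the anchors.

The variables of $A$ are the variables $x_j$ of $B$, a variable $p$, and variables $v_1,\dots,v_M$. Here $M=11n_0Q$, and $Q$ is chosen below. Row $i$ of $B$ gives $Q$ identical \emph{main rows}. For an anchor these compute $x_j$. For any other row they compute
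\[
\max\big\{((\eta B)\otimes x)_i,\ p+a_i\big\},\qquad\text{where }|a_i-t_i|\le\eta\alpha .
\]
For each $l=1,\dots,M$ there are two \emph{auxiliary rows}, which compute $\max\{p,v_l\}$ and $v_l$.

No cycle passes through an auxiliary row. Once the $Q$ copies are merged, the cycles that avoid the entries $a_i$ are cycles of $\eta B$. Choosing the $a_i$ by Lemma~\ref{perturb}, with a large $D$, gives part 1.

\emph{Typical noise.} The targets of the two auxiliary rows are independent standard Gaussians $g_l$ and $g'_l$, respectively. Consider the following events.
\begin{enumerate}
\item[(a)] In each group of $Q$ main rows, the mean noise has modulus at most $\eta\epsilon/2$.
\item[(b)] For every real $c$, we have $\big|\sum_{l:\,g'_l<c}g_l\big|\le\rho M/5$.
\item[(c)] At least $0.4M$ indices satisfy $g'_l\le0$.
\item[(d)] At least $0.007M$ indices satisfy $\rho\le g'_l\le1$ and $g_l\le-2$.
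\end{enumerate}
Event (a) fails with probability at most $2n_0\exp(-Q\eta^2\epsilon^2/8)$. Conditionally on the $g'_l$, event (b) involves at most $M$ nonempty sums, so it fails with probability at most $2M\exp(-\rho^2M/50)$. A given index qualifies in (c) with probability $1/2$, and in (d) with probability more than $0.0077$. By Hoeffding's inequality these two events fail with probability $e^{-\Omega(M)}$.

So, for some $Q$ polynomial in $n_0$, $\tau$ and $\kappa$, all four events hold with probability at least $1-2^{-\kappa}$. Assume that they do. On the $i$th group of main rows, $A\otimes\zero$ is within $\eta\alpha\le\eta\epsilon/2$ of $t_i$. The mean target $\bar y_i$ of the group therefore satisfies
\begin{equation}\label{mean}
|\bar y_i-t_i|\le\eta\epsilon .
\end{equation}

\emph{Every local minimum has $p<-\rho$.} Let $(x,p,v)$ be a local minimum with $p\ge-\rho$. Move $p$ together with all $v_l$ that equal $p$. The left slope of $R$ for this motion must be at most $0$. The $l$th pair of auxiliary rows contributes
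\[
f_l=\begin{cases}p-g_l&\text{if }v_l<p,\\2p-g_l-g'_l&\text{if }v_l=p,\\0&\text{if }v_l>p.\end{cases}
\]
Local minimality in $v_l$ alone gives, in the three cases respectively,
\[
g'_l=v_l<p;\qquad g'_l\ge p\ \text{ and }\ g_l+g'_l\le2p;\qquad g_l+g'_l=2v_l>2p .
\]
If $g'_l\ge p$, the first case is excluded, and $f_l=(2p-g_l-g'_l)_+$. If $g'_l<p$, the second case is excluded and the third forces $g_l>p$, so $f_l\ge p-g_l$. Using (b),
\[
\sum_lf_l\ \ge\ p\,\big|\{l:g'_l<p\}\big|-\frac{\rho M}5+\sum_{l:\,g'_l\ge p}(2p-g_l-g'_l)_+ .
\]
If $p>\rho$, the right side is at least $\rho M/5$ by (c). If $|p|\le\rho$, then by (d) it is at least
\[
-\rho M-\rho M/5+0.007(1-2\rho)M\ge\rho M/5.
\]
A group of main rows contributes only if $p$ is its sole active variable. In that case it contributes $Q(p+a_i-\bar y_i)\ge-2\rho Q$, by \eqref{mean}. The left slope is thus at least $\rho M/5-2\rho n_0Q>0$, a contradiction.

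\emph{The main rows decouple.} We have $\bar y_i\ge-\eta\epsilon$ for all $i$. If $x_j<-2\eta\epsilon$, then every group in which $x_j$ is active has negative mean residual. Its anchor is such a group, so raising $x_j$ would decrease $R$. Hence $x_j\ge-2\eta\epsilon$ for all $j$, and
\[
((\eta B)\otimes x)_i\ge-3\eta\epsilon\ge-\rho/4,\qquad p+a_i<-\rho+\rho/4+\eta\alpha<-\rho/2 .
\]
So $p$ is active in no main row. Near the local minimum, $R$ is therefore $\frac Q2\|(\eta B)\otimes x-\bar y\|_2^2$ plus a function of $(p,v)$. It follows that $x/\eta$ is a local minimum for $(B,\bar y/\eta)$. By \eqref{mean}, Lemma~\ref{transfer} applies. Hence the point $u_j=(x_j-x_0)/(\eta\theta)$ is stable for $F$, and this formula defines $\Lambda$.
\end{proof}

Apply Theorem~\ref{gauss} to the plain function and to the perturbed guided function of Corollary~\ref{lower}. Their weights are polynomially bounded, so Theorem~\ref{reduction} gives part 3 of Theorem~\ref{main}.

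For finite matrices, use $\kappa+1$ in place of $\kappa$. Choose a polynomially large $U$ that bounds the finite entries of $A$ and, with probability at least $1-2^{-\kappa-1}$, the entries of $y$. Then apply Lemmas~\ref{fill} and~\ref{perturb}, giving equal rows equal new entries. The new entries do not change $A\otimes\zero$.

Finite precision causes no difficulty. Suppose that the noise is rounded to the nearest multiple of $2^{-b}$, with $b\ge20$. Its entries remain independent, symmetric and uniformly sub-Gaussian, and the probabilities used in (c) and (d) remain at least $1/2$ and $0.0075$. So the proof holds with different constants in the tail bounds. The rounded noise can be sampled in polynomial time to exponentially small error.

Consequently, suppose that a polynomial-time algorithm solves Problem~\ref{local} with probability at least $2/3$ over the noise. If it does so for every $A$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If it does so for every generic $A$, then every problem in PLS has a randomized polynomial-time algorithm.

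\medskip

We turn to system identification. As shown in \cite[Section 3]{hook19}, fitting the system $x(t+1)=\mathcal M\otimes x(t)+\zeta(t)$ to a time series $x(0),\dots,x(n+1)$ by maximum likelihood splits into one regression problem for each row of $\mathcal M$. These problems share a \emph{design matrix}, whose rows are $x(0),\dots,x(n)$. The targets for row $k$ are $x(1)_k,\dots,x(n+1)_k$.

\begin{corollary}
Given a time series with finite rational entries, finding a matrix $\mathcal M$ whose rows are proper local minima of these problems is $\FPNP$-complete. For generic design matrices it is PLS-complete.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{upper}, applied to each row. For PLS we add the costs of the rows.

For the lower bounds, take $A\in\Rmax^{n\times d}$ and $y=-w$ from Corollary~\ref{lower}. Add a row $0$ and a column $d+1$, with entry $0$ where they meet and $-\infty$ elsewhere, and put $y_0=0$. This only adds an independent variable. Let $U$ exceed the moduli of all finite data by at least $1$, and put $Y=7(n+1)U$.

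Replace entry $(t,d+1)$ by $y_{t-1}-Y$ for $t=1,\dots,n$, and replace all other entries $-\infty$ by $-Y$. In the generic case, perturb these new entries by less than $1/(10n)$ using Lemma~\ref{perturb}, and change $y_0,\dots,y_{n-1}$ to match. The proof of Corollary~\ref{lower} allows this change of target. By Lemma~\ref{fill}, every proper local minimum still solves the circuit problem.

Now add $Y$ to the last column, which only translates its variable. Call the resulting rows $x(0),\dots,x(n)$, and let $x(n+1)$ be any rational vector with last coordinate $y_n$. Then $x(t+1)_{d+1}=y_t$ for $t=0,\dots,n$. So the instance just built is the regression problem for the last row of $\mathcal M$.
\end{proof}

\section{Discussion}

Degeneracy accounts for the difficulty of taking one descent step, but not for the difficulty of reaching a local minimum. For generic matrices each step is cheap and the whole problem is PLS-complete, even for targets generated by the model. Theorem~\ref{upper} shows that the many length scales in the reduction are not an accident, since generic instances with small integer data are solved in polynomial time.

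Two questions are not settled here. The generic matrices of Corollary~\ref{lower} have no repeated rows, whereas those of Theorem~\ref{gauss} use replicated observations, and we do not know whether this can be avoided. Also, the noise in Theorem~\ref{gauss} enters only the target, and the time series in the last corollary is constructed rather than sampled. For a true orbit of a stochastic system the design matrix is itself random. The complexity of finding a proper local minimum in that setting remains open.

\begin{thebibliography}{99}
\bibitem{az} A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. \emph{Math. Program.} 195:783--792, 2022.
\bibitem{ds} M. Develin and B. Sturmfels. Tropical convexity. \emph{Doc. Math.} 9:1--27, 2004.
\bibitem{fglss} U. Feige, S. Goldwasser, L. Lov\'asz, S. Safra and M. Szegedy. Interactive proofs and the hardness of approximating cliques. \emph{J. ACM} 43:268--292, 1996.
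\bibitem{gw} A. Griewank and A. Walther. First- and second-order optimality conditions for piecewise smooth objective functions. \emph{Optim. Methods Softw.} 31:904--930, 2016.
\bibitem{hook17} J. Hook. Linear regression over the max-plus semiring: algorithms and applications. arXiv:1712.03499.
\bibitem{hook19} J. Hook. Max-plus linear inverse problems: 2-norm regression and system identification of max-plus linear dynamical systems with Gaussian noise. arXiv:1902.08194.
\bibitem{jpy} D. S. Johnson, C. H. Papadimitriou and M. Yannakakis. How easy is local search? \emph{J. Comput. System Sci.} 37:79--100, 1988.
\bibitem{kpp} A. Kontogiannis, I. Panageas and V. Pollatos. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285.
\bibitem{km} I. Kordonis and P. Maragos. A tropical linear approximation framework and the tropical inversion problem. arXiv:2612.40768.
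\bibitem{ktk} M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.} 20(5):223--228, 1980.
\bibitem{krentel} M. W. Krentel. The complexity of optimization problems. \emph{J. Comput. System Sci.} 36:490--509, 1988.
\bibitem{mk} K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. \emph{Math. Program.} 39:117--129, 1987.
\bibitem{nishida} Y. Nishida. Combinatorial algorithm for tropical linearly factorized programming. arXiv:2507.07596.
\bibitem{sy} A. A. Sch\"affer and M. Yannakakis. Simple local search problems that are hard to solve. \emph{SIAM J. Comput.} 20:56--87, 1991.
\bibitem{ts} L. Tian and A. M.-C. So. Testing approximate stationarity concepts for piecewise affine functions. \emph{Proc. SODA}, 2025. arXiv:2501.03224.
\bibitem{ye} Y. Ye. Parameterized complexity of stationarity testing for piecewise-affine functions and shallow CNN losses. arXiv:2605.10219.
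\end{thebibliography}

\end{document}
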